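# A short proof that elongation turns the *K*-means and Bayes classification lines in opposite directions: Bivariate homoscedastic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a mixture of two bivariate normal distributions with a common covariance matrix, the *K*-means algorithm and the mixture model method both classify by a straight line. Qiu (2010) found that the two slopes move in opposite directions as the components become more elongated. We give a short proof by an exchange argument, which evaluates no normal integral, takes no derivative and does not require a unique *K*-means solution. It applies to every minimizer of the population *K*-means criterion, to all mixing proportions, and to any fixed mean difference not parallel to a principal axis. We assume that the component variance along the mean difference does not decrease, as when the major axis is stretched. Without an assumption on scale, the monotonicity can fail.

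*Keywords:* Clustering; *K*-means algorithm; Mixture model; Bayes rule; Elongation; Principal points

## 1. Introduction

Two standard tools for dividing unlabeled data into groups are the *K*-means algorithm (MacQueen, 1967) and the normal mixture model (MM) method. The first looks for centers that are close to the data in mean square. The second fits a mixture and assigns each observation to its most probable component. Only the second takes the shape of the clusters into account, and the first is known to have difficulty with elongated clusters (Everitt, 1993).

Qiu and Tamhane (2007) compared the methods for two univariate clusters. Qiu (2010) took up the bivariate homoscedastic case. The main analytical result of that paper is that both large-sample rules are linear and that elongation moves their slopes in opposite directions. Related work appears in the literature on optimal population centers, which Flury (1990) named principal points. Tarpey et al. (1995) studied them for an elliptical distribution, and Yamamoto and Shinozaki (2000b) for location mixtures of spherical distributions, which include our model without elongation. Chakravarti et al. (2019) considered symmetric centers for an equally weighted normal mixture whose means differ along a principal axis.

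The purpose of this paper is to give a short proof of Qiu's result. A direct approach would compute truncated normal means and study the transcendental equations for the slope and the intercept. These equations can have several solutions, so one would also have to identify the optimal one. We avoid both tasks. The square root of the optimal between-cluster variance is the sum of a part due to the means and a part due to the noise. The ratio of these parts turns out to be an elementary function of the slope and the elongation, in which the intercept and the mixing proportions do not appear. Trying the optimal partition of each of two models on the other shows that the ratio increases, and this determines which way the line turns.

The tools are familiar. Standardized cluster indicators are used as in Ding and He (2004). Self-consistency is combined with linear regression as in Tarpey et al. (1995). Exchanging two optimizers is a standard device of monotone comparative statics (see Milgrom and Shannon, 1994).

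Only the abstract and opening pages of Qiu (2010) were available to us. Theorem 1 is therefore our own precise formulation of the result announced there, and we make no line-by-line comparison with the original proof. We know of no other proof, and we use no result from that paper.

The paper is arranged as follows. Section 2 sets up the model, and Section 3 describes the two rules. Section 4 states and proves the theorem. Section 5, which the proof does not use, gives some complements for equal mixing proportions. Section 6 is a brief discussion.

## 2. The model and notation

Consider the mixture $\eta_1N(\mu_1,\Sigma)+\eta_2N(\mu_2,\Sigma)$ in the plane, with $\eta_1,\eta_2>0$ and $\eta_1+\eta_2=1$. Both methods commute with rigid motions. We may therefore assume that the mixture has mean zero and that

$$\Sigma=D^2,\qquad D=\operatorname{diag}(\sigma_1,\sigma_2),\qquad 0<\sigma_1\le\sigma_2 .$$

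Following Qiu (2010), we call $\varsigma=\sigma_2/\sigma_1$ the *elongation*.

Let $\delta=(\delta_1,\delta_2)'=\mu_2-\mu_1$. If $\delta$ is parallel to an axis, the Bayes line is perpendicular to $\delta$ for every $\varsigma$, so there is no turning to compare. We exclude this case and reflect the axes so that $\delta_1,\delta_2>0$. An observation can be written as

$$X=\varepsilon\delta+DZ, \tag{2.1}$$

where $Z\sim N(0,I)$ and, independently, $\varepsilon$ is the indicator of the second component minus $\eta_2$.

A line has *angle* $\theta$ if $u=(\cos\theta,\sin\theta)'$ is normal to it. Its slope, $-\cot\theta$, increases with $\theta$ on $(0,\pi/2)$. Put $\theta_0=\arctan(\delta_2/\delta_1)$ and

$$d(\theta)=u'\delta=\|\delta\|\cos(\theta-\theta_0),\qquad s(\theta)=\|Du\|=\{\sigma_1^2+(\sigma_2^2-\sigma_1^2)\sin^2\theta\}^{1/2}.$$

Then $u'X=d\varepsilon+sZ_u$, where $Z_u=u'DZ/s$ is standard normal.

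## 3. The two clustering methods

We study both methods in their large-sample form, that is, applied to the population (2.1).

### 3.1. The MM method

With the true parameters, the MM method is the Bayes rule. It chooses the second component when

$$\delta'\Sigma^{-1}\{x-(\mu_1+\mu_2)/2\}>\log(\eta_1/\eta_2).$$

The boundary is a line with normal $\Sigma^{-1}\delta$, so its angle satisfies

$$\tan\theta_{MM}=\varsigma^{-2}\tan\theta_0. \tag{3.1}$$

### 3.2. The *K*-means algorithm

A *K-means rule* assigns $X$ to the nearer of two centers $c_1,c_2$ that minimize $E\min_k\|X-c_k\|^2$. The minimum $W$ is attained for every distribution with a finite second moment (Graf and Luschgy, 2000, Theorem 4.12). The centers are distinct, since $X$ has a positive density and a second distinct center always lowers the cost. The boundary is their perpendicular bisector, so this rule is also linear.

Call a two-valued function $h$ of $(\varepsilon,Z)$ a *split* if $Eh=0$ and $Eh^2=1$. Every partition into two groups of positive probability is coded by a split, unique up to sign.

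**Proposition 1.** *Up to null sets, the K-means rules are the splits that maximize $\|E(hX)\|$. Let $V$ be the maximum and $h$ a maximizer, and write $E(hX)=Vu$. Then $u$ is a unit normal to the classification line, and*

$$Vu=a\delta+(b/s)\Sigma u,\qquad\text{where } a=E(h\varepsilon),\quad b=E(hZ_u). \tag{3.2}$$

*Moreover, $b>0$, and $a$ has the sign of $u'\delta$.*

**Proof.** Every function of a split $h$ is affine in $h$. Hence the group means $c_1,c_2$ are the two values of $E(X\mid h)=hE(hX)$, and

$$E\|X\|^2-\|E(hX)\|^2=E\|X-E(X\mid h)\|^2\ \ge\ E\min_k\|X-c_k\|^2\ \ge\ W .$$

Equality holds throughout exactly when $h$ is a *K*-means rule. In that case the centers are the two values of $hVu$, so $h$ is an increasing step function of $u'X=d\varepsilon+sZ_u$. This gives the signs of $a$ and $b$. The component of $Z$ orthogonal to $Du$ is independent of $h$, so $E(hZ)=bDu/s$. Now (3.2) follows from (2.1). □

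## 4. Classification rules as functions of the elongation

**Theorem 1.** *Fix the mixing proportions and $\delta$, with $\delta_1,\delta_2>0$. Let $\theta_{KM}$ be the angle of any K-means line.*

*(i) If $\varsigma=1$, then $\theta_{MM}=\theta_0=\theta_{KM}$. If $\varsigma>1$, then $0<\theta_{MM}<\theta_0<\theta_{KM}<\pi/2$.*

*(ii) Let tildes refer to a second diagonal covariance matrix $\tilde\Sigma$ such that*

$$\tilde\varsigma>\varsigma\ge1\qquad\text{and}\qquad\delta'\tilde\Sigma\delta\ge\delta'\Sigma\delta. \tag{4.1}$$

*Then $\tilde\theta_{MM}<\theta_{MM}$ and $\tilde\theta_{KM}>\theta_{KM}$. That is, the slope of the Bayes line strictly decreases and the slope of the K-means line strictly increases. In particular, this holds when $\varsigma$ increases with $\sigma_1$ fixed.*

**Proof.** The statements about $\theta_{MM}$ follow from (3.1).

Take $h,u,a,b$ as in Proposition 1, with the sign of $h$ chosen so that $a\ge0$. The split $h$ is a function of $(\varepsilon,Z_u)$. For a unit vector $w$, apply the same function to $(\varepsilon,w'Z)$. This gives a split $h_w$ with $E(h_w\varepsilon)=a$ and $E(h_wZ)=bw$. It can be used in either model, and

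$$E(h_wX)=a\delta+bDw,\qquad E(h_w\tilde X)=a\delta+b\tilde Dw. \tag{4.2}$$

(i) Choose $w_j=\sigma_j|u_j|/s$. By (3.2), the $j$th coordinate of $E(h_wX)$ satisfies

$$a\delta_j+(b/s)\sigma_j^2|u_j|\ \ge\ |a\delta_j+(b/s)\sigma_j^2u_j|=V|u_j| .$$

Since $V$ is the maximum, $h_w$ is also optimal and equality holds for both $j$. As $\delta'E(h_wX)>0$, Proposition 1 applied to $h_w$ gives $a>0$. Equality then forces $u_j\ge0$, and (3.2) gives $u_j>0$. Thus $\theta=\theta_{KM}$ lies in $(0,\pi/2)$.

Divide the $j$th coordinate of (3.2) by $u_j$ and subtract the two equations:

$$g(\theta):=\frac{\delta_1}{\cos\theta}-\frac{\delta_2}{\sin\theta}=\frac{b\,(\sigma_2^2-\sigma_1^2)}{a\,s(\theta)}. \tag{4.3}$$

The function $g$ is strictly increasing and vanishes at $\theta_0$. This proves (i).

(ii) By (i) we may assume $\varsigma>1$. Multiplying (3.2) by $u'$ gives $V=A+B$, where $A=a\,d(\theta)>0$ is due to the means and $B=b\,s(\theta)>0$ to the noise. By (4.3),

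$$\frac BA=\frac{g(\theta)}{d(\theta)}\left(\sin^2\theta+\frac1{\varsigma^2-1}\right). \tag{4.4}$$

On $(\theta_0,\pi/2)$, $g$ is positive and increasing, and $d$ is positive and decreasing. So the right side increases with $\theta$ and decreases with $\varsigma$. Suppose, contrary to the claim, that $\tilde\theta=\tilde\theta_{KM}\le\theta$. Then

$$\tilde B/\tilde A<B/A. \tag{4.5}$$

The ratio

$$k(t)=\frac{\tilde s(t)}{s(t)}=\frac{\tilde\sigma_1}{\sigma_1}\left(\frac{1+\tilde\varsigma^2\tan^2t}{1+\varsigma^2\tan^2t}\right)^{1/2}$$

is strictly increasing on $(0,\pi/2)$ and has $k(\theta_0)\ge1$, by (4.1). Hence $\kappa=k(\tilde\theta)$ satisfies $1<\kappa\le k(\theta)$.

Now try each optimal split in the other model. Taking $w=\tilde Du/\tilde s(\theta)$ in (4.2) gives $\tilde V\ge u'E(h_w\tilde X)=A+k(\theta)B$. This inequality and its counterpart with the models interchanged yield

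$$\tilde A+\tilde B\ge A+\kappa B,\qquad A+B\ge\tilde A+\tilde B/\kappa ,$$

or equivalently

$$A-\tilde A\ \le\ \tilde B-\kappa B\ \le\ \kappa(A-\tilde A).$$

Since $\kappa>1$, the outer terms force $A\ge\tilde A$. Then $\tilde B\ge\kappa B>B$, which contradicts (4.5). □

**Remark.** Condition (4.1) covers other common normalizations. It holds if $\varsigma$ increases with the Mahalanobis distance between the means fixed, because

$$(\delta'\Sigma\delta)(\delta'\Sigma^{-1}\delta)=\delta_1^4+\delta_2^4+\delta_1^2\delta_2^2(\varsigma^2+\varsigma^{-2}).$$

When $\delta_2\ge\delta_1$, it also holds with the determinant or the trace of $\Sigma$ fixed, because

$$\delta'\Sigma\delta=\sigma_1\sigma_2(\delta_1^2/\varsigma+\delta_2^2\varsigma)=\delta_1^2\operatorname{tr}\Sigma+(\delta_2^2-\delta_1^2)\sigma_2^2 .$$

## 5. Complements for equal mixing proportions

In this section $\eta_1=\eta_2=1/2$. We locate the *K*-means line, treat the iterative algorithm, and show that the scale condition in (4.1) cannot be dropped. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put

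$$z=\frac{d(\theta)}{2s(\theta)},\qquad G(\theta)=\frac{8(\sigma_2^2-\sigma_1^2)}{d(\theta)}\cdot\frac{z\phi(z)}{2\Phi(z)-1}.$$

The first result reduces to the symmetry of two univariate principal points, a question studied for location mixtures by Yamamoto and Shinozaki (2000a). We include a proof.

**Proposition 2.** *For equal mixing proportions, every K-means line passes through the midpoint of the means, and $g(\theta_{KM})=G(\theta_{KM})$.*

**Proof.** The variable $Y=u'X/s$ has density $f(y)\propto e^{-y^2/2}\cosh zy$. The derivative of $-\log f$ is $y-z\tanh zy$, which is convex on $[0,\infty)$ and vanishes at zero. Thus, on this half-line, $f$ increases up to some $y_0\ge0$ and is log-concave beyond $y_0$. The hazard rate $r(y)=f(y)/P(Y>y)$ is therefore nondecreasing on both pieces.

Let the line be $Y=c$, and suppose that $c\ne0$. By symmetry we may take $c>0$. Put $p=P(Y>c)$ and $e=E(Y-c)^+$. Since $c$ is midway between the group means, $e/p=(c+e)/(1-p)$, that is, $e(1-2p)=pc$. But

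$$e=\int_c^\infty\frac{f(y)}{r(y)}\,dy\le\frac p{r(c)},\qquad 1-2p=\int_0^c2P(Y>y)\,r(y)\,dy<c\,r(c),$$

a contradiction. Hence $h=\operatorname{sign}(u'X)$, for which $a=\Phi(z)-1/2$ and $b=2\phi(z)$. Substituting these in (4.3) completes the proof. □

**Proposition 3.** *For equal mixing proportions, start the population K-means iteration at the true means. The angle of its line converges, and the limit strictly increases under (4.1).*

**Proof.** By symmetry, all the lines pass through the origin. One step sends $\theta$ to the polar angle $T(\theta)$ of

$$m(\theta)=E\{X\operatorname{sign}(u'X)\}=\{\Phi(z)-\tfrac12\}\delta+2\phi(z)\Sigma u/s,$$

which is computed as in (3.2) and has positive coordinates for $0<\theta<\pi/2$.

The function $t\mapsto u(\theta)'m(t)$ is largest at $t=\theta$. So for $\theta<t$ the vector $v=m(t)-m(\theta)$ satisfies $v_1+v_2\tan\theta\le0\le v_1+v_2\tan t$. This gives $v_1\le0\le v_2$, so the continuous map $T$ is nondecreasing. Also, $T(\theta)-\theta$ has the sign of $G(\theta)-g(\theta)$. The iterates therefore stay at $\theta_0$ if $\varsigma=1$. Otherwise they increase to the first root of $g=G$ above $\theta_0$, which exists by Proposition 2.

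Under (4.1), $\sigma_2^2-\sigma_1^2$ strictly increases, and $z$ decreases at each $\theta\in(\theta_0,\pi/2)$ because $k(\theta)>1$. The function

$$\frac{2\Phi(z)-1}{z\phi(z)}=2\int_0^1e^{z^2(1-t^2)/2}\,dt$$

is increasing for $z>0$. Hence $\tilde G>G$, and the first root moves strictly to the right. □

**Proposition 4.** *Take equal mixing proportions, and fix $\theta_0$, $\Sigma$ and $\tilde\Sigma$ with $\tilde\varsigma>\varsigma>1$ and $\tilde s(\theta_0)<s(\theta_0)$. Then $\tilde\theta_{KM}<\theta_{KM}$ whenever $L=\|\delta\|$ is large enough.*

**Proof.** As $L\to\infty$, $z\to\infty$ and $G\to0$ uniformly on $[\theta_0,\pi/2)$. Proposition 2 gives first $\theta_{KM}\to\theta_0$ and then

$$L^{-2}\log g(\theta_{KM})\to-1/\{8s(\theta_0)^2\}.$$

The limit is strictly smaller for the second model, and $g$ is increasing. □

## 6. Discussion

The proof of Theorem 1 rests on two observations. The identity (4.4) expresses the ratio $B/A$ through the angle and the elongation. The exchange of optimal splits shows that this ratio would have to rise if the line failed to turn, whereas (4.4) would make it fall. Neither step requires the values of $a$ and $b$, which is why unequal mixing proportions cause no extra work.

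Part (i) of the theorem holds at every scale: an elongation greater than one puts the two normals on opposite sides of the mean difference. Part (ii) needs a convention on scale, because the *K*-means line depends on more than $\varsigma$. By Proposition 4, for $\tilde\varsigma>\varsigma>1$ the variance condition in (4.1) is exactly what is required for the conclusion to hold at all separations and mixing proportions. Apart from Proposition 3, we have not studied nonoptimal fixed points of the algorithm, and finite-sample misclassification rates are outside the scope of this paper.
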